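# Maximum Multicommodity Flows Over Time without Storage Are Hard to Approximate for a Fixed Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groß and Skutella (ESA 2012) gave an approximation scheme for maximum multicommodity flows over time without intermediate storage. It loses a factor $1+\varepsilon$ in the flow value and also exceeds the time horizon $T$ by a factor $1+\varepsilon$. We show that the extra time cannot be avoided. Under the Exponential Time Hypothesis, no polynomial algorithm approximates the maximum flow value for the given horizon within a factor of $0.98$. More precisely, neither time $N^{o(\log N/\log\log N)}$ nor time $N^{O(1)}T^{o(1)}$ suffices, where $N$ is the input size. The result concerns fractional flows along arbitrary walks in directed networks with constant capacities and transit times. The number of commodities is part of the input. The proof is an elementary reduction from Subset Sum, in which cycles of almost equal length act like the scales of a vernier.

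## 1 Introduction

A flow over time moves goods through a network whose arcs have capacities and transit times, and it must finish within a time horizon $T$. In many applications flow cannot wait at intermediate nodes, and $T$ is a firm deadline. One would then rather deliver slightly less than deliver slightly late. The standard approximation technique for flows over time, however, rounds transit times and thereby extends the horizon. We show that, for multicommodity flows without storage, this extension is inherent in the problem.

**Results from the literature.** Ford and Fulkerson [8] solve the maximum flow over time problem for one commodity in polynomial time. Their time-expanded networks also handle several commodities, in time polynomial in the input size and $T$. Klinz and Woeginger [15] prove weak NP-hardness in the presence of costs, and Hall, Hippler and Skutella [12] prove it for several commodities. The latter also obtain strong NP-hardness if storage is forbidden and flow is confined to simple paths.

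Fleischer and Skutella [7] use condensed time-expanded networks to obtain a fully polynomial time approximation scheme (FPTAS) for quickest multicommodity flows with storage. Forbidding storage can increase the necessary horizon by a factor arbitrarily close to 2 [11]. For flows without storage, which may instead run through cycles, Groß and Skutella [10] compute a flow of value at least $\mathrm{OPT}/(1+\varepsilon)$ with horizon $(1+\varepsilon)T$. Their running time is polynomial in the input size and $\varepsilon^{-1}$. They point out how little is known about approximating the value when the horizon is fixed.

Inapproximability results are known for models with additional features. Examples are confluent flows [9], networks whose edges must be oriented [2], and temporally repeated flows with gains [5]. To our knowledge, no constant gap was known for the problem studied in [10], which is a linear packing program of pseudo-polynomial size.

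**Contribution of this paper.** Assuming the Exponential Time Hypothesis (ETH), we prove that this problem has no polynomial time approximation scheme for a fixed horizon. The factor $0.98$ cannot be reached in time $N^{o(\log N/\log\log N)}$, where $N$ is the binary input size, nor in time $N^{O(1)}T^{o(1)}$. In particular, no efficiently computable condensation to $T^{o(1)}$ time layers preserves the value up to two percent. Under the Strong Exponential Time Hypothesis (SETH), even time $N^{O(1)}T^{1/2-\delta}$ is insufficient for every $\delta>0$. These bounds hold for directed networks whose cycles are pairwise node-disjoint, with an unbounded number of commodities.

We start from the familiar chain of parallel arcs whose path lengths are the subset sums of given numbers [15, 12]. The chain is hard to traverse only for flow that must enter and leave it at nearly exact times. One can enforce these times bit by bit, using auxiliary commodities that block arcs. But each bit then costs as much blocking flow as there is flow to be controlled, and the gap vanishes.

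Our main construction, the *funnel*, enforces all bits with only a constant multiple of blocking flow. The blocking flow serves only to make each commodity periodic. Afterwards, commodities with slightly different periods control each other. When routed as intended, they pass a narrow arc at different times. When routed wrongly, they all need it at the same times.

Section 2 introduces an auxiliary problem in which every commodity has a network of its own. Section 3 constructs the funnel and proves the main result. Section 4 treats demands, costs and slightly extended horizons. It also excludes an FPTAS under the weaker assumption $\mathrm{P}\neq\mathrm{NP}$.

## 2 The Bundled Flow over Time Problem

An instance of the *maximum multicommodity flow over time problem without intermediate storage* consists of a directed graph with capacities $u_a\ge 0$ and transit times $\tau_a\in\mathbb N_0$, a horizon $T\in\mathbb N$, and a set $K$ of commodities. Each commodity has a source without incoming arcs and a sink without outgoing arcs. We call such an instance *ordinary*.

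As the transit times and the horizon are integral, continuous and discrete time give the same optimal value [10, Lemma 2]. We use the time steps $\mathbb T=\{0,\dots,T-1\}$. Intervals denote sets of integers unless stated otherwise.

A *trip* of a commodity is a walk from its source to its sink, together with a starting time. It never waits, and it must start and end at times in $\mathbb T$. By flow decomposition in the time-expanded network, we may regard a flow as an assignment of non-negative weights to trips. The flow is feasible if the weight entering any arc $a$ at any one time is at most $u_a$. Its value is its total weight, and $\mathrm{OPT}$ is the maximum value. We allow infinite capacities for now and remove them in Section 3.5.

In the auxiliary problem, arcs can be closed at certain times, and several arcs can share one capacity without being connected.

**Definition 1.** *A* bundled instance *consists of a horizon $T$ and pairwise disjoint graphs $G_\omega$ with transit times, one for each commodity $\omega\in K$. Each $G_\omega$ contains the source and the sink of $\omega$. It is acyclic apart from loops, which have positive transit time.*

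*In addition, there are pairwise disjoint arc sets called* bundles. *A bundle is either a single loop or a* gate, *that is, a set of non-loop arcs of transit time zero. The gates have distinct* levels *$1,\dots,Z-1$, which increase strictly along every walk. Each bundle $B$ has a capacity $u_B\in\mathbb N$ and a list of disjoint intervals in $\mathbb T$ during which it is* closed. *All other arcs have infinite capacity.*

A *slot* is a pair $(B,\theta)$ of a bundle and a time $\theta\in\mathbb T$. Its *volume* is $u_B$, and the volume $\operatorname{vol}(Y)$ of a set $Y$ of slots is the sum of their volumes. A trip *uses* the slot $(B,\theta)$ if it enters an arc of $B$ at time $\theta$.

A flow in a bundled instance is feasible if it uses no closed slot and puts weight at most $u_B$ on every other slot $(B,\theta)$. A set $Y$ of slots is a *cut* if every trip uses a closed slot or a slot in $Y$.

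Merging the arcs of a gate into one arc would allow flow to change from one graph to another. We prevent this by taking many copies of each graph and arranging them along directions in convex position. This device goes back to Behrend [3] and is known from constructions of graphs with many unique paths or unique shortest paths [13, 6].

**Lemma 1.** *Consider a bundled instance whose closed slots have volume $C$. In polynomial time, one can construct an integer $R\geq 1$ and an ordinary instance with the same horizon such that:*

*(a) If the bundled instance has a feasible flow of value $M$, then $\mathrm{OPT}\ge R(C+M)$.*

*(b) If $Y$ is a cut, then $\mathrm{OPT}\le R(C+\operatorname{vol}(Y))$.*

*(c) Every cycle of the new graph is a subdivided copy of a loop.*

*Proof.* Let $h$ be the largest size of a bundle. Within each gate, give the arcs $a$ distinct labels $o(a)\in\mathbb Z_h$. Call the pairs $(\omega,r)\in K\times\mathbb Z_h$ *types* and number them $1,\dots,\kappa$. The type with number $\nu$ gets the direction $\varphi_{\omega,r}=(\nu,\nu^2)$. Put $Q=Z\kappa^2+1$ and $R=hQ^2$.

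For each type $(\omega,r)$ and each $z\in\mathbb Z_Q^2$, take a copy $G_{\omega,r,z}$ of $G_\omega$. Its terminals define a commodity. For each bundle $B$ and each $(r,z)\in\mathbb Z_h\times\mathbb Z_Q^2$, create an arc $e_{B,r,z}$ between two new nodes, with capacity $u_B$ and transit time zero. These $R$ arcs are the *representatives* of $B$. All other arcs have infinite capacity.

In $G_{\omega,r,z}$, replace every arc $a=(v,v')$ of a bundle $B$ by two arcs. The first leads from $v$ to the tail of a representative $e$ and has transit time zero. The second leads from the head of $e$ to $v'$ and has transit time $\tau_a$. Here
$$
e=\begin{cases}
e_{B,r,z} & \text{if $B$ is a loop},\\
e_{B,\;r+o(a),\;z+\rho\varphi_{\omega,r}} & \text{if $B$ is the gate of level $\rho$}.
\end{cases}
$$

Finally, for each representative $e$ of a bundle $B$ and each closed interval $[\theta_1,\theta_2]$ of $B$, add a *blocking commodity* with a new source and a new sink. Join its source to the tail of $e$ by an arc of transit time $\theta_1$. Join the head of $e$ to its sink by an arc of transit time $T-1-\theta_2$.

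For (a), send the given flow in all copies. For every representative $e$ of $B$ and every $a\in B$, exactly one copy of $a$ is routed through $e$. Hence $e$ carries the same load as $B$ at all times. In particular, $e$ is unused while $B$ is closed, and the blocking commodities can saturate it at these times. The total value is $RM+RC$.

For (b), first consider a trip of a blocking commodity. Its second arc is its representative $e$. The transit times of its first and last arc force it to enter $e$ during $[\theta_1,\theta_2]$.

Now consider a trip of the commodity of $G_{\omega,r,z}$, and let $\nu_0$ be the number of its type. The trip cannot visit a terminal of another commodity. Cut it at the representatives of gates into pieces, each of which runs through a single copy. Assign levels and positions as follows:

- The source has level $0$ and position $z$.
- A representative $e_{B,r',z'}$ of a gate has the level of $B$ and position $z'$.
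- The sink has level $Z$ and position $z+Z\varphi_{\omega,r}$.

The $l$-th piece raises the level by some $\Delta_l>0$. If its copy has type number $\nu_l$, it changes the position by $\Delta_l(\nu_l,\nu_l^2)$. Therefore
$$
\sum_l\Delta_l=Z,\qquad \sum_l\Delta_l(\nu_l,\nu_l^2)\equiv Z(\nu_0,\nu_0^2)\pmod Q .
$$
All coordinates in this congruence lie in $[0,Q)$, so it is an equation over the integers. It follows that $\sum_l\Delta_l(\nu_l-\nu_0)^2=0$. Thus every piece has type $(\omega,r)$. The position at level $\rho$ is then always $z+\rho\varphi_{\omega,r}$, so every piece lies in $G_{\omega,r,z}$. Within this copy, different arcs of a gate use different representatives. Hence the trip corresponds to a trip in $G_\omega$ with the same timing.

We conclude that every trip enters a representative of some bundle $B$ at a time $\theta$ for which $(B,\theta)$ is closed or belongs to $Y$. Summing the capacities proves (b).

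For (c), a cycle cannot contain a representative of a gate, because every piece raises the level. So it lies within one copy and comes from a loop. $\square$

## 3 The Maximum Multicommodity Flow over Time Problem

Lemma 1 yields a constant gap from bundled instances with three properties. Yes-instances should have a flow of value $M$, no-instances should have a cut of volume at most $M/2$, and the closed volume should be $O(M)$. We now construct such instances.

### 3.1 Preliminaries

Fix integers $m\ge1$ and $p\ge2$. The funnel will shrink the time window of its flow $m$ times, each time by the factor $p$. Define
$$
D=200m,\qquad n_j=Dp^{m-j}\quad(0\le j\le m),\qquad w=n_0,\qquad \Gamma=pDw .
$$
Let $P$ be the smallest power of $5$ with $P\ge 6pD$, and put $L=(P+2)w$ and $\sigma=(n_0+1)L$.

A *class* is a vector $\lambda\in\{0,\dots,D-1\}^m$. Its *period* is
$$
\ell_\lambda=Pw+\sum_{j=1}^m\lambda_jp^j .
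$$
The sum is smaller than $2Dp^m=2w$, and $P\geq 2400$. Hence
$$
6\Gamma\le Pw\le\ell_\lambda<L\le1.001\,Pw. \tag{1}
$$

Identify $[0,P)$ with a vector space over the field with five elements, and let $\mathcal H$ be its set of affine hyperplanes. Every hyperplane has $P/5$ points. Every point lies on $g=(P-1)/4$ hyperplanes. Any two distinct points lie on $g'=(P/5-1)/4<g/5$ common hyperplanes.

The funnel is a bundled instance with one commodity $(\lambda,H)$ for every class $\lambda$ and every $H\in\mathcal H$. The graph of a commodity is a series composition of a *clock*, a *selector* and $m$ *vernier stages*. We define reference times
$$
\Theta_j=2\sigma-1+3j\Gamma\qquad(0\le j\le m).
$$
The time $\Theta_0$ belongs to the end of the clock and also to the end of the selector. For $j\geq 1$, the time $\Theta_j$ belongs to the end of vernier stage $j$. A trip has *lead* $x$ at one of these nodes if it is there $x$ steps before the reference time. Leads may be negative. The horizon can be any integer $T$ with
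$$
\Theta_m<T\le4.4\,n_0L. \tag{2}
$$

The intended flow consists of trips of weight one, which we call *packets*. Commodity $(\lambda,H)$ has one packet for every triple
$$
(i,c,y)\in[0,n_0)\times H\times[0,w).
$$
Thus every class has $\mu=gPn_0w$ packets, and there are $M=D^m\mu$ packets in total.

Along with the construction we *mark* certain slots, which will later form the cut. Marked times outside $\mathbb T$ are ignored. A trip is *regular* if it uses neither a closed nor a marked slot. Packets may use marked slots.

### 3.2 Making the Flow Periodic

The clock of $(\lambda,H)$ is a path of two arcs of transit time zero, with a loop of transit time $\ell_\lambda$ at its middle node. We form the following bundles.

- The first arcs of all clocks form a gate $E$ of capacity $gD^m$. It is closed outside $[0,\sigma)$.
- The second arcs form a gate $E'$ of capacity $gD^m$. It is closed outside $[\sigma+L,2\sigma)$.
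- The loop of $(\lambda,H)$ is a bundle of capacity $n_0$. It is closed at those times $\theta\in[\sigma,\sigma+\ell_\lambda)$ for which
$$
(\Theta_0-\theta)\bmod\ell_\lambda\notin\{cw+y \mid c\in H,\ 0\le y<w\}.
$$

The closed times of a loop form $O(P)$ intervals. They all lie within a single round, which is why their volume is small.

**Lemma 2.** *The closed slots have volume at most $12M$. The packets can be routed feasibly through the clocks so that packet $(i,c,y)$ of $(\lambda,H)$ leaves with lead $i\ell_\lambda+cw+y$. Every regular trip of $(\lambda,H)$ leaves the clock with a lead of this form, where $0\le i<1.01n_0$, $c\in H$ and $0\le y<w$.*

*Proof.* Each of the two gates is open for at least $n_0L$ steps. By (1) and (2), its closed volume is at most $3.4\,n_0L\,gD^m\le3.5M$. A loop has closed volume $n_0(\ell_\lambda-Pw/5)\le n_0Pw$, and this bound is five times the number of packets of its commodity. The total is therefore at most $7M+5M$.

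Let every packet of class $\lambda$ make $\lceil\sigma/\ell_\lambda\rceil$ rounds in its loop, timed so that it leaves with the prescribed lead. This lead lies in $[0,n_0L)$, so the packet passes $E'$ during $[\sigma+L,2\sigma)$. The duration of its rounds lies in $[\sigma,\sigma+L)$, so it passes $E$ during $[0,\sigma)$.

For a given class, the time at which a packet passes either gate determines $(i,c,y)$. This leaves $g$ choices for $H$, so both gates have enough capacity. Whenever a packet enters its loop at time $\theta$, we have $(\Theta_0-\theta)\bmod\ell_\lambda=cw+y$. Hence the loop is open, and at most $n_0$ packets enter it simultaneously.

A regular trip passes $E$ before time $\sigma$ and $E'$ no earlier than $\sigma+L$. So it enters the loop at some time in $[\sigma,\sigma+\ell_\lambda)$, and this time is congruent modulo $\ell_\lambda$ to its exit time. As the loop is open then, the lead has the stated form. The lead lies in $[0,n_0L)$, so (1) gives the bound on $i$. $\square$

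### 3.3 Reducing Each Period to One Pulse

After the clock, a commodity occupies $P/5$ intervals of length $w$ in each period. The selector moves these intervals on top of each other.

For every class $\lambda$ and every $c\in[0,P)$, create a gate $B_{\lambda,c}$ of capacity $g'$. The selector of $(\lambda,H)$ consists of parallel paths, called *branches*, one for each $b\in H$. Branch $b$ contains one arc of $B_{\lambda,c}$ for every $c\in H\setminus\{b\}$, in increasing order of $c$. It ends with an arc of transit time $bw$. No slot is closed. We mark the slots
$$
\bigl(B_{\lambda,c},\ \Theta_0-i\ell_\lambda-cw-y\bigr)\qquad\text{for }0\le i<1.01n_0,\quad 0\le y<w .
$$

From here on we maintain two properties. For $j=0$ they refer to the end of the selector, and for $j\ge 1$ to the end of vernier stage $j$.

**(A$_j$)** For every class $\lambda$, every $i\in[0,n_j)$ and every $y\in[0,w)$, exactly $\mu/(n_jw)$ packets of class $\lambda$ have lead $i\ell_\lambda+y$.

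**(B$_j$)** Every regular trip of class $\lambda$ has lead $i\ell_\lambda+y$ for some $i\in[-n_j,2n_j)$ and $y\in[0,w)$.

We call $i$ the *index* of the packet or trip. Note that (A$_j$) accounts for all packets, and that $\mu/(n_jw)=gPp^j$ is an integer.

**Lemma 3.** *The packets can be routed feasibly through the selectors so that* (A$_0$) *holds. Moreover,* (B$_0$) *holds, and the marked slots of the selectors have volume at most $0.202M$.*

*Proof.* Send packet $(i,c,y)$ along branch $c$. Its lead becomes $i\ell_\lambda+y$. There are $gP$ pairs $(c,H)$ with $c\in H$, which proves (A$_0$).

Packets that enter $B_{\lambda,c}$ simultaneously have the same triple $(i,b,y)$, with $b\neq c$. Their hyperplanes contain both $b$ and $c$. So there are at most $g'$ of them.

By Lemma 2, a regular trip of $(\lambda,H)$ arrives with lead $i\ell_\lambda+cw+y$, where $c\in H$ and $0\le i<1.01n_0$. On any branch other than $c$, it would use a marked slot of $B_{\lambda,c}$. So it takes branch $c$, which proves (B$_0$).

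The number $1.01n_0$ is an integer, so the marked volume is at most $D^mP\cdot1.01n_0\cdot w\cdot g/5=0.202M$. $\square$

### 3.4 The Vernier Stages

Fix $j\in\{1,\dots,m\}$ and put $k=p^{m-j}$ and $d=p^j$. Then
$$
n_j=Dk,\qquad n_{j-1}=pDk,\qquad Dkd=w .
$$
Partition the index range $[-n_{j-1},2n_{j-1})$ into the *blocks* $[ck,(c+1)k)$ with $-pD\le c<2pD$.

A *group* $\gamma$ consists of $D$ classes that agree in all coordinates except the $j$-th. Their periods have the form $\ell_\lambda=\ell_\gamma+\lambda_jd$ with $\ell_\gamma\ge Pw$. For every group $\gamma$ and every block number $c$, create a new gate $B_{\gamma,c}$ of capacity $\mu/(n_{j-1}w)$. By (A$_{j-1}$), this is the flow rate of a single class. No slot is closed.

For a commodity of class $\lambda\in\gamma$, stage $j$ consists of parallel branches $b=0,\dots,p-1$. Branch $b$ is a path of total transit time $3\Gamma+bn_j\ell_\lambda$. It contains one arc of $B_{\gamma,c}$ for every block number
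$$
c\notin[(b-1)D,\,(b+2)D). \tag{3}
$$
This arc lies at transit time $\Gamma+ck\lambda_jd$ from the start of the branch. These offsets belong to $[0,3\Gamma]$ and are non-decreasing in $c$. So the arcs can be placed in increasing order of $c$ and joined by arcs of non-negative transit time.

Suppose that a trip starts the stage with lead $i\ell_\lambda+y$ and takes branch $b$. It ends the stage with lead $(i-bn_j)\ell_\lambda+y$. If $c$ satisfies (3), the trip enters $B_{\gamma,c}$ at time
$$
\Theta_{j-1}+\Gamma-i\ell_\gamma-\bigl[(i-ck)\lambda_jd+y\bigr]. \tag{4}
$$
This formula contains the vernier effect. If $i$ lies in block $c$, the pulses of all $D$ classes nearly coincide. If $i$ is far from block $c$, they are disjoint. We mark the slots
$$
\bigl(B_{\gamma,c},\ \Theta_{j-1}+\Gamma-i\ell_\gamma-y'\bigr)\qquad\text{for }ck\le i<(c+1)k,\quad 0\le y'<2w .
$$

**Lemma 4.** *Assume* (A$_{j-1}$) *and* (B$_{j-1}$). *The packets can be routed feasibly through stage $j$ so that* (A$_j$) *holds. Moreover,* (B$_j$) *holds, and the marked slots of the stage have volume at most $6M/D$.*

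*Proof.* Send each packet of index $i$ along branch $b=\lfloor i/n_j\rfloor$. Its new index is $i\bmod n_j$. Every new index arises from $p$ old ones, which proves (A$_j$).

We check the capacity of $B_{\gamma,c}$. A packet that uses this gate has $bDk\le i<(b+1)Dk$, and $c$ satisfies (3). Together with the ranges of $b$ and $c$, this gives
$$
Dk<|i-ck|\le2pDk. \tag{5}
$$
By the upper bound, the bracket in (4) has absolute value less than $2pDw+w\le3\Gamma$.

Consider two packets, with parameters $(\lambda,i,y)$ and $(\tilde\lambda,\tilde\imath,\tilde y)$, that enter the gate at the same time. Their brackets differ by less than $6\Gamma\le\ell_\gamma$, so (4) forces $i=\tilde\imath$. It follows that
$$
(i-ck)(\lambda_j-\tilde\lambda_j)d=\tilde y-y .
$$
If $\lambda_j\ne\tilde\lambda_j$, then by (5) the left side exceeds $Dkd=w$ in absolute value, which is impossible. Hence $\lambda=\tilde\lambda$ and $y=\tilde y$. By (A$_{j-1}$), at most $\mu/(n_{j-1}w)$ packets enter the gate at any time.

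Next, consider a regular trip. By (B$_{j-1}$), its index $i$ lies in some block $c$. For this $c$ we have $0\le(i-ck)\lambda_jd<w$, so the bracket in (4) lies in $[0,2w)$. If the branch $b$ of the trip contained an arc of $B_{\gamma,c}$, the trip would use a marked slot. Thus $(b-1)D\le c<(b+2)D$. This gives $-n_j\le i-bn_j<2n_j$ and proves (B$_j$).

The marked volume of one group is at most
$$
3n_{j-1}\cdot2w\cdot\frac{\mu}{n_{j-1}w}=6\mu .
$$
There are $D^{m-1}$ groups, so the total is at most $6M/D$. $\square$

To obtain levels as in Definition 1, order the gates as follows: $E$, then $E'$, then the gates of the selectors, and then those of stages $1,\dots,m$. Within the selectors and within each stage, sort by $c$ and break ties arbitrarily. Since $0.202+6m/D<0.24$ and $n_m=D$, Lemmas 2–4 give the following.

**Lemma 5.** *For every $T$ satisfying (2), the funnel is a bundled instance that can be constructed in time polynomial in $p$ and $D^m$. It has these properties:*

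*(a) Its closed volume is at most $12M$, and its marked volume is at most $0.24M$.*

*(b) The packets form a feasible flow of value $M$. Each arrives at its sink at a time $\Theta_m-x$ with $0\le x<DL$.*

*(c) Every regular trip arrives at its sink at a time $\Theta_m-x$ with $-DL\le x<2DL$.*

### 3.5 The Reduction

An instance of Subset Sum consists of positive integers $\alpha_1,\dots,\alpha_q$ and a target $\alpha^*$. It asks whether some subset of the items sums to $\alpha^*$. Let $\beta\geq 2$ be the number of bits of $\alpha^*$. We may assume that no item exceeds the target.

**Theorem 1.** *Given an instance of Subset Sum, one can compute in time $q^{O(1)}2^{O(\sqrt{\beta\log\beta})}$ a positive integer $F$ and an ordinary instance such that*
$$
\mathrm{OPT}\ge F\ \text{ for yes-instances},\qquad \mathrm{OPT}\le0.9792\,F\ \text{ for no-instances}.
$$
*The instance has finite integral capacities, pairwise node-disjoint cycles, and horizon $T\le2^{2\beta+o(\beta)}$.*

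*Proof.* Choose $m=\lceil\sqrt{\beta/\log_2\beta}\,\rceil$ and $p=2^{\lceil(\beta+5)/m\rceil}$. Then
$$
20\alpha^*\le p^m\le2^{\beta+5+m},\qquad pD^m=2^{O(\sqrt{\beta\log\beta})}.
$$
Put $U=6DL$ and $T=2\Theta_m+1+U\alpha^*$. Using $6\Gamma\le L$ and $m+4\le D$, we get
$$
T\le4n_0L+(m+4)L+6DL\alpha^*\le4n_0L+7DL\alpha^*\le4.35\,n_0L .
$$
So (2) holds. The bound on the horizon follows from $n_0L=(P+2)D^2p^{2m}$.

*The bundled instance.* Take the funnel and a disjoint *mirror image* of it. In the mirror image all arcs are reversed, and time $\theta$ becomes $T-1-\theta$. Entering an arc $a$ at time $\theta$ thus corresponds to entering its reverse at time $T-1-\theta-\tau_a$. Closed and marked slots are transferred by this rule. The mirrored gates receive levels in reverse order, after those of the funnel.

For each commodity, connect the end of its funnel to the start of its mirror image by a chain of *links*. A link of length $\tau$ is a pair of parallel arcs with transit times $0$ and $\tau$. The chain has two parts:

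- The *item links* have lengths $U\alpha_1,\dots,U\alpha_q$.
- The *delay links* have lengths $1,2,4,\dots,2^{t-1}$, where $2DL\le2^t<4DL$.

The delay links realize exactly the delays in $[0,2^t)$; such binary delay lines are also used in [4]. The resulting bundled instance has closed volume $C\le24M$. Let $Y$ be the set of marked slots of both halves, so that $\operatorname{vol}(Y)\le0.48M$.

*Yes-instances.* A packet leaves the funnel at time $\Theta_m-x$ with $0\le x<DL$. Let it spend time $U\alpha^*$ in the item links and time $2x$ in the delay links. It reaches the mirror image at time
$$
\Theta_m+U\alpha^*+x=T-1-(\Theta_m-x),
$$
and it can follow the mirror image of its own route. This gives a feasible flow of value $M$.

*No-instances.* We claim that $Y$ is a cut. Otherwise, some trip is regular in both halves. By Lemma 5(c), it enters the chain at time $\Theta_m-x$ and leaves it at time $T-1-\Theta_m+x'$, where $x,x'\in[-DL,2DL)$. Suppose that it spends time $U\alpha$ in the item links and time $\xi\in[0,4DL)$ in the delay links. Then $\alpha$ is a subset sum, and
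$$
U(\alpha-\alpha^*)=x+x'-\xi .
$$
The right side has absolute value less than $6DL=U$. Hence $\alpha=\alpha^*$, a contradiction.

*The ordinary instance.* Apply Lemma 1 and put $F=R(C+M)$. Yes-instances have a flow of value $F$. For no-instances,
$$
\frac{\mathrm{OPT}}F\le\frac{C+0.48M}{C+M}\le\frac{24.48}{25}=0.9792 .
$$
No two loops share a node, so the cycles are node-disjoint by Lemma 1(c). They also have positive transit time, so no trip enters an arc twice at the same time. We may therefore replace every infinite capacity by $F$. This keeps the flow of value $F$ feasible and cannot increase $\mathrm{OPT}$. All steps take time polynomial in $q$, $p$ and $D^m$. $\square$

We use two known lower bounds for Subset Sum. All algorithms are deterministic.

- Under ETH, 3-SAT cannot be solved in time $2^{o(s)}$, where $s$ is the number of variables plus the number of clauses [14]. The textbook reduction to Subset Sum produces $q,\beta=O(s)$. So Subset Sum cannot be solved in time $2^{o(\beta)}$, even if $q=O(\beta)$.
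- Under SETH, Subset Sum cannot be solved in time $q^{O(1)}(\alpha^*)^{1-\delta}$ for any $\delta>0$ [1].

We say that an algorithm *approximates the value within $0.98$* if it returns a number between $0.98\,\mathrm{OPT}$ and $\mathrm{OPT}$. It need not output a flow, so our main result does not depend on how flows are encoded.

**Theorem 2.** *Consider the maximum multicommodity flow over time problem without intermediate storage, with input size $N$ and horizon $T$.*

*(a) Under ETH, the value cannot be approximated within $0.98$ in time $N^{o(\log N/\log\log N)}$, nor in time $N^{O(1)}T^{o(1)}$. In particular, no polynomial time approximation scheme keeps the horizon.*

*(b) Under SETH, the value cannot be approximated within $0.98$ in time $N^{O(1)}T^{1/2-\delta}$ for any $\delta>0$.*

*Both statements hold even if the cycles of the network are pairwise node-disjoint.*

*Proof.* On the instance of Theorem 1, such an algorithm returns at least $0.98F$ exactly for yes-instances. It therefore decides Subset Sum.

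If $q=O(\beta)$, then $\log N=O(\sqrt{\beta\log\beta})$. This gives $\log^2N/\log\log N=O(\beta)$, and we also have $\log T=O(\beta)$. Both running times in (a), as well as that of the reduction, are then $2^{o(\beta)}$.

In (b) we may assume $\delta<1/2$. The total running time is $q^{O(1)}2^{(1-2\delta)\beta+o(\beta)}$, which contradicts the second lower bound above. $\square$

## 4 Extensions

The scheme of Groß and Skutella extends to demands and non-negative arc costs [10, Theorem 5]. It satisfies a $1/(1+\varepsilon)$ fraction of the demands at no more than the optimal cost, with horizon $(1+\varepsilon)T$. If the horizon is kept, no guarantee on the cost is possible.

**Corollary 1.** *Assume ETH, and consider multicommodity flows over time without storage, with demands and arc costs in $\{0,1\}$. Even for feasible instances, no algorithm with one of the running times in Theorem 2(a) distinguishes the following cases:*

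*(i) All demands can be satisfied within the horizon at cost zero.*

*(ii) Every flow that satisfies a $0.98$ fraction of each demand within the horizon has positive cost.*

*Proof.* Consider the flow of value $F$ constructed for yes-instances. Each copy of a funnel commodity sends $n_0Pw/5$ units. Each blocking commodity sends the volume of its closed interval. These amounts are known without solving Subset Sum, and we take them as demands.

Give all existing arcs cost zero. For each commodity, add an arc from its source to its sink with cost one, transit time zero and capacity $F$. The instance is now feasible, and yes-instances satisfy (i). In a no-instance, a flow of cost zero has value less than $0.98F$, so (ii) holds. $\square$

One might hope to make the horizon violation very small at a low price in running time, provided that a constant loss in value is accepted. This fails as well. Write $\mathrm{OPT}(T')$ for the optimal value with a real horizon $T'$ in the continuous model.

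**Corollary 2.** *Under ETH, no algorithm with running time $N^{O(1)}\varepsilon^{-o(1)}$ returns, for every ordinary instance and every $\varepsilon>0$, a number between $0.98\,\mathrm{OPT}(T)$ and $\mathrm{OPT}((1+\varepsilon)T)$.*

*Proof.* Take the instance of Theorem 1, and put $\eta=10^{-4}$ and $\varepsilon=\eta/T$. Consider a continuous flow with horizon $T+\eta$. For almost every real $\phi\in[0,1)$, its rates at the times $\phi+\mathbb Z$ form a discrete flow. This flow has horizon $T+1$ if $\phi<\eta$, and horizon $T$ otherwise. Integrating over $\phi$ gives
$$
\mathrm{OPT}(T+\eta)\le\mathrm{OPT}(T)+\eta\,\mathrm{OPT}(T+1).
$$

With horizon $T+1$, the time window of each blocking commodity grows by one step. These commodities therefore send at most $2RC$ in total. All other flow passes a representative of $E$, so it amounts to at most $RgD^m(T+1)\le5RM$. Hence $\mathrm{OPT}(T+1)\le5F$, and no-instances satisfy $\mathrm{OPT}(T+\eta)\le0.9797F$.

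The algorithm would thus decide Subset Sum with $q=O(\beta)$ in time $N^{O(1)}T^{o(1)}=2^{o(\beta)}$. $\square$

Finally, Lemma 1 gives a weaker conclusion from a weaker assumption. Here we enforce the timing bit by bit, as mentioned in the introduction.

**Theorem 3.** *Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS for the value of a maximum multicommodity flow over time without storage and with the given horizon, even in acyclic networks.*

*Proof.* Put $M=2^\beta$, $\Theta=M-1$ and $T=2\Theta+1+\alpha^*<3M$. We build a simpler funnel for one commodity and measure all leads from $\Theta$.

The funnel starts with a one-arc gate of capacity $1$ that is closed from time $M$ on. For $j=1,\dots,\beta$, append a link of length $2^{\beta-j}$ and then a one-arc gate of capacity $2^j$. This gate is closed at the leads in
$$
[-2^{\beta-j},0)\ \cup\ [2^{\beta-j},2^{\beta-j+1}).
$$
By induction, a trip that avoids closed slots has a lead in $[0,2^{\beta-j})$ after step $j$. It therefore ends at time $\Theta$. Conversely, start one unit of flow at each time in $[0,M)$, and let step $j$ reduce its lead modulo $2^{\beta-j}$. This flow is feasible.

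Connect this funnel to its mirror image by links of lengths $\alpha_1,\dots,\alpha_q$. A yes-instance has a feasible flow of value $M$. For a no-instance, the empty set is a cut. Every gate has closed volume at most $2M$, so $C\le4(\beta+1)M$.

Lemma 1 yields an acyclic instance of polynomial size, whose infinite capacities we replace as before. Its optimum is at least $R(C+M)$ for yes-instances and at most $RC$ for no-instances. The relative gap is at least $1/(4\beta+5)$, so an FPTAS would decide Subset Sum in polynomial time. $\square$

**Conclusion.** Under ETH, a polynomial approximation scheme for multicommodity flows over time without storage has to extend the horizon, as the scheme in [10] does. Three questions remain. First, our reduction has subexponential size, so it does not show that a constant gap is NP-hard, and it leaves room for a quasi-polynomial approximation scheme. Second, we have not optimized the constant $0.98$, and we do not know the best factor attainable in polynomial time. Third, the vernier stages rely on many commodities, and we do not know whether a constant gap persists when their number is bounded.
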